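# Exact Conditions on the Regularizer in Iterative Regularization of Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which monotone Lipschitz operators can replace the strongly monotone regularizer in the regularized projection method for monotone Lipschitz variational inequalities in a Hilbert space. Fix square-summable steps $\gamma_n$ and slowly varying parameters $\varepsilon_n\to0$ with $\sum\gamma_n\varepsilon_n=\infty$. The method converges in norm, on every problem in which the regularizer selects a unique solution, if and only if the regularizer is of class $(S_+)$ and has no flat triangle. A flat triangle consists of three noncollinear points between which the monotonicity inequality is an equality. For smooth convex minimization with a smooth convex regularizing function, the exact condition is the Kadec–Klee property.

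## 1. Introduction

Let $H\ne\{0\}$ be a real Hilbert space. For a closed convex set $K\subset H$ and an operator $F:K\to H$, let $\operatorname{Sol}(F,K)$ denote the solution set of the variational inequality problem (VIP)

$$x^*\in K,\qquad \langle Fx^*,x-x^*\rangle\ge0,\quad \forall x\in K. \tag{1.1}$$

For instance, the metric projection $P_Kv$ is characterized by

$$z=P_Kv\iff z\in K\ \text{ and }\ \langle v-z,x-z\rangle\le0,\quad\forall x\in K. \tag{1.2}$$

Two classical facts will be used repeatedly; see [1, Chapter III].

**Lemma 1.1** (Minty). *If $F$ is monotone and continuous, then $x^*\in K$ solves (1.1) if and only if $\langle Fx,x-x^*\rangle\ge0$ for all $x\in K$. In particular, $\operatorname{Sol}(F,K)$ is closed and convex.*

**Theorem 1.2.** *If, in addition, $K$ is nonempty and bounded, then $\operatorname{Sol}(F,K)\neq\emptyset$.*

Throughout, $C\subset H$ is nonempty, closed and convex. The operators $A:C\to H$ and $B:H\to H$ are monotone and Lipschitz continuous, with constants $L_1,L_2>0$. We put

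$$S=\operatorname{Sol}(A,C),\qquad \Xi=\operatorname{Sol}(B,S),\qquad D(x,y)=\langle Bx-By,x-y\rangle .$$

Thus $\Xi$ consists of the solutions selected by the regularizer $B$. We study the iteration

$$x_0\in C,\qquad x_{n+1}=P_C\bigl(x_n-\gamma_n(Ax_n+\varepsilon_nBx_n)\bigr),\qquad \gamma_n,\varepsilon_n\in(0,1). \tag{1.3}$$

Methods of this kind go back to Bakushinskii and Polyak [2, 3] and Bruck [4]. Xu and Xu [5, Theorem 3.1] proved that, for suitable parameters, (1.3) converges in norm to the unique point of $\Xi$ when $S\neq\emptyset$ and $B$ is strongly monotone. Zhou, Zhou and Feng [6] relaxed the continuity assumptions and kept strong monotonicity. Related flows and anchored methods, with $B$ a translate of the identity, are treated in [7–9].

For merely monotone $B$, the results known to us are of two kinds. Some concern averages of the iterates [10–12], and in [10, 11] these need a summability hypothesis linking the parameters to the problem. Others concern the iterates themselves when both operators are gradients or subdifferentials. The closest of these are the finite-dimensional theorems of Cabot [13] and Solodov [14], which give $\operatorname{dist}(x_n,\Xi)\to0$ for bounded $\Xi$. We know of no necessary and sufficient condition on $B$ for the norm convergence of (1.3).

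Our purpose is to give one. It involves two properties.

* $B$ is of *class $(S_+)$* if $y_k\rightharpoonup y$ and $\limsup_k\langle By_k,y_k-y\rangle\le0$ imply $y_k\to y$. This is Browder's classical condition [15, Chapter 27]. It is automatic in finite dimensions.
* A *flat triangle* of $B$ is a triple of noncollinear points $p_1,p_2,p_3$ with $D(p_i,p_j)=0$ for all $i,j$.

Section 2 records that $(S_+)$ alone suffices for the implicit regularization method when $\Xi$ is nonempty and bounded. Section 3 shows that the iterates (1.3) approach such a set $\Xi$ if, in addition, there is no flat triangle. This contains [5, Theorem 3.1], and requires neither strict monotonicity nor coercivity of $B$. When $B$ is not strongly monotone, the steps are assumed square-summable. Section 4 proves that, for such steps, both conditions on $B$ are necessary. Section 5 treats convex minimization and examples.

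## 2. Regularization

For $\varepsilon>0$, let $Z_\varepsilon=\operatorname{Sol}(A+\varepsilon B,C)$. The next theorem is essentially classical (cf. Browder [16]). It shows that flat triangles are no obstacle to the implicit method.

**Theorem 2.1.** *Assume that $B$ is of class $(S_+)$ and that $\Xi$ is nonempty and bounded. Then $\Xi$ is compact, $Z_\varepsilon\ne\emptyset$ for small $\varepsilon$, and $\sup_{z\in Z_\varepsilon}\operatorname{dist}(z,\Xi)\to0$ as $\varepsilon\to0$.*

In place of coercivity we use a localization lemma.

**Lemma 2.2.** *Let $F:K\to H$ be monotone and continuous, and let $U$ be an open ball. Put $Z=\operatorname{Sol}(F,K)$ and $Z'=\operatorname{Sol}(F,K\cap\overline U)$. Then $Z'\cap U\subset Z$. If $Z$ meets $U$, then $Z'=Z\cap\overline U$. Consequently, if $\emptyset\ne\Xi\subset U$, replacing $C$ by $C\cap\overline U$ does not change $\Xi$.*

*Proof.* For $z\in Z'\cap U$ and $x\in K$, test the VIP at $z+t(x-z)$ with small $t>0$. This gives $z\in Z$. Clearly $Z\cap\overline U\subset Z'$. If $Z$ meets $U$, then so does the closed convex set $Z'$, and hence $Z'=\overline{Z'\cap U}\subset Z$. For the last assertion, apply this first to $(A,C)$ and then to $(B,S)$. □

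*Proof of Theorem 2.1.* If $\xi_k\in\Xi$ and $\xi_k\rightharpoonup\xi$, then $\xi\in\Xi$ and $\langle B\xi_k,\xi_k-\xi\rangle\le0$, so $\xi_k\to\xi$. Thus $\Xi$ is compact.

Take an open ball $U\supset\Xi$. Let $S'$ and $Z'_\varepsilon$ be the solution sets corresponding to $C\cap\overline U$, which are nonempty by Theorem 1.2. Suppose that $t_k\downarrow0$, $z_k\in Z'_{t_k}$ and $z_k\rightharpoonup z$. Lemma 1.1 gives $z\in S'$. For $w\in S'$ we have $\langle Az_k,z_k-w\rangle\ge0$, and therefore $\langle Bz_k,z_k-w\rangle\le0$. The choice $w=z$ yields $z_k\to z$. Passing to the limit for general $w$ yields $z\in\Xi$.

Hence $Z'_\varepsilon$ approaches $\Xi$ uniformly, and lies in $U$ for small $\varepsilon$. By Lemma 2.2 it then equals $Z_\varepsilon\cap\overline U$. Since $Z_\varepsilon$ is convex, $Z_\varepsilon=Z'_\varepsilon$. □

## 3. Iterative Method

Fix $\beta\ge0$ such that $D(x,y)\ge\beta\|x-y\|^2$ on $H$. The value $\beta=0$ is always allowed. Put

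$$\alpha_n=\gamma_n\varepsilon_n,\qquad \delta_n=\max\bigl\{0,\ \gamma_n^2(L_1+\varepsilon_nL_2)^2-\beta\alpha_n\bigr\}.$$

**Theorem 3.1.** *Assume that*

(a) *$B$ is of class $(S_+)$,*

(b) *$\Xi$ is nonempty and bounded,*

(c) *$B$ has no flat triangle with all vertices in $C$ and one vertex in $\Xi$.*

*Let the parameters satisfy*

(i) $\sum_n\delta_n<\infty$ *(which holds whenever $\sum_n\gamma_n^2<\infty$),*

(ii) $\varepsilon_n\to0$,

(iii) $\sum_n\alpha_n=\infty$,

(iv) $|\varepsilon_n-\varepsilon_{n-1}|/\alpha_n\to0$.

*Then every sequence generated by (1.3) satisfies $\operatorname{dist}(x_n,\Xi)\to0$. In particular, if $\Xi=\{\xi\}$, then $x_n\to\xi$ in norm.*

The maps defining (1.3) need not be contractions, so we do not compare $x_n$ with the regularized solutions. We show instead that, if the conclusion failed, the iterates would spend almost all of some long time intervals near two points outside $\Xi$. We then rule this out.

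Let $F_n=A+\varepsilon_nB$ and $T_n=P_C(I-\gamma_nF_n)$. Expanding the square and using the definition of $\delta_n$, we obtain for $x,w\in C$

$$\|T_nx-T_nw\|^2\le\|x-w-\gamma_n(F_nx-F_nw)\|^2\le(1+\delta_n)\|x-w\|^2-\alpha_nD(x,w). \tag{3.1}$$

By (1.2),

$$\|x_{n+1}-w\|^2\le\langle x_n-w-\gamma_n(F_nx_n-F_nw),x_{n+1}-w\rangle-\gamma_n\langle F_nw,x_{n+1}-w\rangle .$$

Together with $2\langle u,v\rangle\le\|u\|^2+\|v\|^2$ and (3.1), this gives, for every $w\in C$,

$$\begin{aligned}\|x_{n+1}-w\|^2\le{}&(1+\delta_n)\|x_n-w\|^2-\alpha_nD(x_n,w)\\&-2\gamma_n\langle Aw,x_{n+1}-w\rangle-2\alpha_n\langle Bw,x_{n+1}-w\rangle .\end{aligned} \tag{3.2}$$

When $w\in S$, the term containing $Aw$ may be dropped.

In the next two lemmas, $C$ is bounded and (i)–(iv) hold. Let $M$ bound both the diameter of $C$ and $\|Ax\|+\|Bx\|$ on $C$. Since $L_1^2\gamma_n^2\le\beta\varepsilon_n+\delta_n$,

$$\|x_{n+1}-x_n\|\le M\gamma_n\to0. \tag{3.3}$$

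A *block* is a nonempty finite set of consecutive indices. A sequence of blocks $I_k$ is *late* if $\min I_k\to\infty$. For $\omega=\gamma$ or $\omega=\alpha$, write

$$\omega(I)=\sum_{n\in I}\omega_n,\qquad \bar x^{\,\omega}_I=\frac1{\omega(I)}\sum_{n\in I}\omega_nx_n .$$

The first lemma is a blockwise version of the standard ergodic argument (cf. [17]).

**Lemma 3.2.** *Let $(I_k)$ be late.*

(a) *If $\gamma(I_k)\to\infty$, all weak cluster points of $(\bar x^{\,\gamma}_{I_k})$ lie in $S$.*

(b) *If $\inf_k\alpha(I_k)>0$, all weak cluster points of $(\bar x^{\,\alpha}_{I_k})$ lie in $S$.*

(c) *If $\alpha(I_k)\to\infty$ and $\bar x^{\,\alpha}_{I_k}\rightharpoonup b$, then $b\in\Xi$ and $\alpha(I_k)^{-1}\sum_{n\in I_k}\alpha_nD(x_n,b)\to0$.*

*Proof.* By (3.3), replacing $x_n$ by $x_{n+1}$ changes the averages by $o(1)$. Fix $w\in C$ and put $a_n=\|x_n-w\|^2$. From (3.2),

$$2\gamma_n\langle Aw,x_{n+1}-w\rangle\le a_n-a_{n+1}+M^2(\delta_n+2\alpha_n). \tag{3.4}$$

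For (a), sum over $I_k$, divide by $\gamma(I_k)$ and apply Lemma 1.1.

For (b), multiply (3.4) by $\varepsilon_n$ before summing. Summation by parts gives

$$\sum_{n\in I_k}\varepsilon_n(a_n-a_{n+1})\le M^2\Bigl(\varepsilon_{\min I_k}+\sum_{n\in I_k}|\varepsilon_n-\varepsilon_{n-1}|\Bigr)=o(\alpha(I_k)).$$

The remaining terms on the right also sum to $o(\alpha(I_k))$, and Lemma 1.1 applies again.

In (c), we have $b\in S$ by (b). Summing (3.2) with $w\in S$ gives

$$\limsup_k\frac1{\alpha(I_k)}\sum_{n\in I_k}\alpha_nD(x_n,w)\le2\langle Bw,w-b\rangle .$$

The left side is nonnegative, so $b\in\Xi$ by Lemma 1.1. Now take $w=b$. □

**Lemma 3.3.** *Assume that $\Xi$ is compact. Put $d_n=\operatorname{dist}(x_n,\Xi)$ and $r=\limsup_n d_n$. There are late blocks $I_k$ with $\alpha(I_k)\to\infty$ and $\max_{n\in I_k}|d_n-r|\to0$.*

*Proof.* We first show that, for late blocks $J_k=\{m_k,\dots,m_k'-1\}$ with $\alpha(J_k)$ bounded,

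$$\limsup_k\,\bigl(d_{m_k'}^2-d_{m_k}^2\bigr)\le0. \tag{3.5}$$

Pass to a subsequence which realizes this upper limit and along which $\xi_k:=P_\Xi x_{m_k}\to\xi$, $\alpha(J_k)\to\tau$ and $\bar x^{\,\alpha}_{J_k}\rightharpoonup b$. Summing (3.2) with $w=\xi_k$ gives

$$d_{m_k'}^2\le d_{m_k}^2-2\tau\langle B\xi,b-\xi\rangle+o(1).$$

If $\tau>0$, then $b\in S$ by Lemma 3.2(b), so $\langle B\xi,b-\xi\rangle\ge0$. This proves (3.5).

Now choose $n_j\to\infty$ with $d_{n_j}\to r$, and fix $T\ge1$. For large $j$, let $J_j$ be the shortest block ending at $n_j-1$ with $\alpha(J_j)\ge T$. Then $\alpha(J_j)\le T+1$, and these blocks are late by (iii). Apply (3.5) to the final part of $J_j$ that starts where $d_n$ is least. We get $\liminf_j\min_{J_j}d_n\ge r$, while $\limsup_j\max_{J_j}d_n\le r$ by the definition of $r$. A diagonal choice with $T\to\infty$ finishes the proof. □

The third lemma concerns $B$ alone. Integrating the monotonicity inequality against probability measures is a device familiar from the theory of Young measures. See [18] for a related principle for strictly convex functionals.

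**Lemma 3.4.** *Let $\mu_k$ be finitely supported probability measures on a closed bounded set $K$. Assume that $\int y\,d\mu_k\rightharpoonup b$ and $\int D(y,b)\,d\mu_k\to0$.*

(a) *We have $\int By\,d\mu_k\rightharpoonup Bb$, and $\int D(y,x)\,d\mu_k(y)\to D(b,x)$ for every $x\in H$.*

(b) *Suppose that $B$ is of class $(S_+)$ and has no flat triangle $b,y,z$ with $y,z\in K$. Then $\int\operatorname{dist}(y,\ell)\,d\mu_k\to0$ for some line $\ell$ through $b$.*

*Proof.* (a) Integrate the identity

$$D(y,x)=D(y,b)+\langle Bb-Bx,y-b\rangle+\langle By-Bx,b-x\rangle .$$

It shows that every weak cluster point $g$ of the bounded sequence $\int By\,d\mu_k$ satisfies $\langle g-Bx,b-x\rangle\ge0$ for all $x\in H$. Taking $x=b-tv$ and letting $t\downarrow0$ gives $g=Bb$. Both assertions follow.

(b) We claim that, if $D(z,b)=0$ and $G\subset K$ is closed with $\limsup_k\mu_k(G)>\theta>0$, then some $y\in G$ satisfies $D(y,b)=D(y,z)=0$.

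We choose $y_1,y_2,\ldots\in G$ inductively so that $\Phi_j(y_j)\le1$, where

$$\Phi_j(y)=4^j\bigl(D(y,b)+D(y,z)\bigr)+\theta\sum_{1\le i<j}2^iD(y,y_i)\ge0 .$$

To see that this is possible, note that the earlier choices give $D(b,y_i)\le4^{-i}$. By (a), $\lim_k\int\Phi_j\,d\mu_k<\theta$. Hence $\int\Phi_j\,d\mu_k<\theta<\mu_k(G)$ for some $k$, and $y_j$ exists.

In particular, $D(y_i,y_j)\le2^{-i}/\theta$ for $i<j$. Along a subsequence, $y_j\rightharpoonup y$, $By_j\rightharpoonup g$ and $\langle By_j,y_j-y\rangle\to c$. Then

$$\lim_jD(y_i,y_j)=\langle By_i,y_i-y\rangle+c+\langle g,y-y_i\rangle .$$

Letting $i\to\infty$ along the same subsequence gives $2c=0$. By $(S_+)$ the subsequence converges in norm, and its limit $y$ proves the claim.

If $\int\|y-b\|\,d\mu_k\to0$, any line through $b$ will do. Otherwise apply the claim with $z=b$ and $G=\{y\in K:\|y-b\|\ge\eta\}$ for small $\eta>0$. It provides a point $z'\in K\setminus\{b\}$ with $D(z',b)=0$. Let $\ell$ be the line through $b$ and $z'$. If the conclusion failed for $\ell$, the claim with $z=z'$ and $G=\{y\in K:\operatorname{dist}(y,\ell)\ge\eta\}$, for small $\eta$, would produce a forbidden flat triangle. □

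*Proof of Theorem 3.1.* By Theorem 2.1, $\Xi$ is compact. In Steps 1–3 we assume that $C$ is bounded and derive a contradiction from $r=\limsup_n d_n>0$.

*Step 1. Concentration at two points.* Take the blocks $I_k$ of Lemma 3.3. Let $\mu_k$ be the measure that places mass $\alpha_n/\alpha(I_k)$ at $x_n$ for each $n\in I_k$. Along a subsequence, $\bar x^{\,\alpha}_{I_k}\rightharpoonup b$. By Lemmas 3.2(c) and 3.4(b), we have $b\in\Xi$ and $\int\operatorname{dist}(y,\ell)\,d\mu_k\to0$ for a line $\ell$ through $b$.

On $\ell$, the convex function $\operatorname{dist}(\cdot,\Xi)$ vanishes at $b$ and tends to infinity in both directions. It therefore takes the value $r$ at exactly two points $p,q$. Put

$$h(x)=\min\{\|x-p\|,\|x-q\|\}.$$

Bounded subsets of $\ell$ are relatively compact, so $\operatorname{dist}(y_i,\ell)\to0$ and $\operatorname{dist}(y_i,\Xi)\to r$ together imply $h(y_i)\to0$. Since $h$ is bounded on $C$, it follows that $\int h\,d\mu_k\to0$.

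*Step 2. Two time scales.* For each of $\omega=\gamma$ and $\omega=\alpha$, there are late blocks $J_k$ with

$$\omega(J_k)\to\infty,\qquad\sum_{n\in J_k}\omega_nh(x_n)\to0. \tag{3.6}$$

Indeed, fix $T\ge1$. For large $k$, partition $I_k$ into blocks $J$ with $T\le\omega(J)\le3T$. On one of them, say $J_k$, the $\alpha$-weighted mean of $h(x_n)$ is at most $\int h\,d\mu_k$. For $\omega=\alpha$, this gives the second limit in (3.6). For $\omega=\gamma$, condition (iv) gives $|\log(\varepsilon_{n-1}/\varepsilon_n)|=o(\gamma_n)$. Thus $\max_{J_k}\varepsilon_n/\min_{J_k}\varepsilon_n\to1$, and the second limit follows again. A diagonal choice with $T\to\infty$ yields (3.6).

*Step 3. Excluding oscillation.* Suppose that, for some constant $M'$ and all $n$,

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2+M'(\omega_n+\delta_n). \tag{3.7}$$

We show that there are late blocks of $\omega$-mass tending to infinity whose $\omega$-averages converge to $p$ or to $q$.

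Let $s=\|p-q\|$. Suppose that $J_k$ contains indices $m<m'$ with $\|x_m-p\|\le s/3$ and $\|x_{m'}-p\|\ge2s/3$. Choose them with $m'-m$ least. Then $h(x_n)\ge s/3$ for $m<n<m'$, and (3.7) gives

$$\frac{s^2}3\le M'\Bigl(\omega_m+\frac3s\sum_{n\in J_k}\omega_nh(x_n)+\sum_{n\in J_k}\delta_n\Bigr).$$

This is impossible for large $k$.

Split $J_k$ just before its first index with $\|x_n-p\|\le s/3$; one part may be empty. On the first part $\|x_n-p\|>s/3$, whence $\|x_n-q\|\le4h(x_n)$. On the second part $\|x_n-p\|<2s/3$, so $\|x_n-q\|>s/3$ and $\|x_n-p\|\le4h(x_n)$. One of the parts has mass at least $\omega(J_k)/2$. By (3.6), a subsequence of these parts has the required property.

For $\omega=\gamma$, inequality (3.7) follows from (3.3). Lemma 3.2(a) then shows that one of $p,q$ lies in $S$, and we relabel so that $p\in S$. Now (3.2) with $w=p$ gives (3.7) for $\omega=\alpha$. Lemma 3.2(c) shows that one of $p,q$ lies in $\Xi$, contradicting $r>0$.

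*Step 4. Unbounded $C$.* Take an open ball $U\supset\Xi$, and let $(x_n')$ be generated by (1.3) on $C\cap\overline U$. By Lemma 2.2 and the bounded case, $\operatorname{dist}(x_n',\Xi)\to0$. Hence $x_n'\in U$ for all $n\ge N$, for some $N$.

A projection onto $C\cap\overline U$ that lies in $U$ is also the projection onto $C$. Thus $x'_{n+1}=T_nx_n'$ for $n\ge N$, and (3.1) gives

$$\|x_n-x_n'\|^2\le\|x_N-x_N'\|^2\prod_{j\ge N}(1+\delta_j),\qquad n\ge N.$$

So $(x_n)$ is bounded. Enlarge $U$ to contain this sequence. Then $(x_n)$ is itself generated by (1.3) on $C\cap\overline U$, and the bounded case applies. □

*Remark 3.5.* Under the hypotheses of [5, Theorem 3.1], $\beta>0$, conditions (a)–(c) hold, and $\Xi$ is a singleton. The step restriction there gives $\delta_n=0$, and (ii), (iii) are unchanged. The remaining assumption there is $|\gamma_n-\gamma_{n-1}|+|\alpha_n-\alpha_{n-1}|=o(\alpha_n^2)$. It implies (iv), because its left side dominates $\gamma_n|\varepsilon_n-\varepsilon_{n-1}|$. That theorem is therefore a special case of Theorem 3.1.

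For any $\beta\ge0$, conditions (i)–(iv) hold for $\gamma_n=(n+2)^{-a}$ and $\varepsilon_n=(n+2)^{-b}$ with $1/2<a<1$ and $0<b\le1-a$.

*Remark 3.6.* The function $D$ vanishes on $\Xi\times\Xi$, so in Theorem 3.1 the set $\Xi$ is a point or a segment. In the latter case we do not claim that $(x_n)$ has a single limit.

## 4. Necessity

We can now state the characterization.

**Theorem 4.1.** *Let $B:H\to H$ be monotone and Lipschitz continuous. Fix parameters satisfying $\sum_n\gamma_n^2<\infty$ and (ii)–(iv). The following are equivalent, where (b)–(d) refer to all $C$, all monotone Lipschitz $A$ and all $x_0\in C$.*

(a) *$B$ is of class $(S_+)$ and has no flat triangle.*

(b) *Whenever $\Xi$ is nonempty and bounded, $\operatorname{dist}(x_n,\Xi)\to0$.*

(c) *Whenever $\Xi=\{\xi\}$, $x_n\to\xi$ in norm.*

(d) *Whenever $C$ is bounded and $S=\{\xi\}$, $x_n\to\xi$ in norm.*

Two lemmas are needed for the necessity of $(S_+)$. Given $\rho>0$ and an orthonormal sequence $(e_k)_{k\ge0}$, let $Q$ be the orthogonal projection onto its closed span, and put

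$$\Delta_k=\operatorname{conv}\{0,\rho e_k,\rho e_{k+1}\},\qquad k\ge1 .$$

**Lemma 4.2.** *If $B$ is not of class $(S_+)$, there are $z\in H$ and $\rho>0$ with the following property. For any positive numbers $\tau_k$, there is an orthonormal sequence $(e_k)$ such that $\|QB(z+u)\|\le\tau_k$ for all $k\ge1$ and $u\in\Delta_k$.*

*Proof.* There is a sequence $y_k\rightharpoonup z$ with $D(y_k,z)\to0$ and $\|y_k-z\|\to\rho>0$. By translation we may take $z=0$. The Gram–Schmidt process, applied to a subsequence, gives orthonormal vectors $f_k\perp B0$ with $\|y_k-\rho f_k\|\to0$.

Then $\rho\langle B(\rho f_k),f_k\rangle=D(\rho f_k,0)\to0$. Lemma 3.4(a), applied to point masses, gives $B(\rho f_k)\rightharpoonup B0$. After passing to a further subsequence, we may therefore assume that

$$|\langle B(\rho f_k),f_l\rangle|\le1/\max\{k,l\},\qquad k,l\ge1.$$

For $k<l$, let $\Delta_{k,l}=\operatorname{conv}\{0,\rho f_k,\rho f_l\}$. If $u\in\Delta_{k,l}$ and $v$ is a vertex, then $\langle Bu,v-u\rangle\le\langle Bv,v-u\rangle\le2\rho/k$. Hence

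$$\langle Bu,u'-u\rangle\le2\rho/k,\qquad u,u'\in\Delta_{k,l}.$$

Apply this also to the pair $\bigl(u+k^{-1/2}(u'-u),\,u\bigr)$ and use Lipschitz continuity. The result is

$$|\langle Bu,u'-u\rangle|\le2\rho(1+L_2\rho)k^{-1/2}.$$

Letting $u'$ run through the vertices, we see that $\langle Bu,f_k\rangle$, $\langle Bu,f_l\rangle$ and $D(u,0)$ tend to zero as $k\to\infty$, uniformly in $l>k$ and $u\in\Delta_{k,l}$. Every sequence $u_k\in\Delta_{k,l_k}$ is weakly null, so $Bu_k\rightharpoonup B0$ by Lemma 3.4(a). Thus $\langle Bu,f_i\rangle\to0$ in the same uniform sense, for each fixed $i$.

Put $e_0=f_1$, and choose $e_k=f_{m_k}$ inductively, with $1<m_1<m_2<\cdots$. We take $m_k$ so large that

$$\sum_{i\le k}\langle Bu,e_i\rangle^2+\langle Bu,f_l\rangle^2\le\tfrac12\tau_k^2\qquad(l>m_k,\ u\in\Delta_{m_k,l})$$

and

$$\langle Bu,e_k\rangle^2\le2^{-k}\tau_i^2\qquad(1\le i\le k-2,\ u\in\Delta_i).$$

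The second requirement can be met because each $B(\Delta_i)$ is compact. For $u\in\Delta_k$ we obtain $\|QBu\|^2\le\frac12\tau_k^2+\sum_{j\ge k+2}2^{-j}\tau_k^2\le\tau_k^2$. □

The next lemma produces an unregularized trajectory that runs along these triangles. The idea of a spiral through successive coordinate planes comes from the counterexamples of Genel and Lindenstrauss [19] and Hundal [20].

**Lemma 4.3.** *Let $\sum_n\gamma_n=\infty$ and $\rho,\eta>0$, and let $(e_k)_{k\ge0}$ be the standard basis of $\ell^2$. There are a bounded closed convex set $C\subset\ell^2$, on which $\langle e_0,\cdot\rangle$ has the unique minimizer $0$, and points $w_n=h_ne_0+u_n\in C$ such that*

$$w_{n+1}=P_C(w_n-\gamma_ne_0),\qquad h_n>0,\qquad\sum_n\gamma_nh_n\le\eta,\qquad\|u_n\|\ge\rho/4,$$

*and $u_n\in\Delta_{k(n)}$ for some indices $k(n)\to\infty$.*

*Proof.* For $k\ge1$, divide the quarter circle from $e_k$ to $e_{k+1}$ into $N_k\ge2$ equal arcs. List all division points in order as $v_0=e_1,v_1,v_2,\dots$, and let $\theta_j$ be the angle between $v_j$ and $v_{j+1}$. Define

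$$r_0=\rho/2,\qquad r_{j+1}=r_j\cos^2\theta_j,\qquad p_j=r_jv_j,\qquad c_j=p_j-p_{j+1}.$$

Since $\sum_j\theta_j^2=\frac{\pi^2}4\sum_kN_k^{-1}$, we can choose the $N_k$ so that $r_\infty=\lim_j r_j$ satisfies $r_\infty\ge\rho/4$ and $r_0^2-r_\infty^2\le\eta/4$.

Let $t_j$ be the forward unit tangent, at $v_{j+1}$, of the arc from $v_j$ to $v_{j+1}$. Then $\langle t_j,v_i\rangle\ge0$ for all $i>j$, and

$$c_j=s_jv_{j+1}-(r_j\sin\theta_j)\,t_j,\qquad s_j=r_j\cos\theta_j-r_{j+1}>0 .$$

Consequently,

$$\langle c_j,p_{j+1}-p_i\rangle\ge\sigma_j:=s_j(r_{j+1}-r_{j+2})>0,\qquad i\ge j+2. \tag{4.1}$$

Moreover $\langle c_j,p_{j+1}\rangle>0$. It follows that $\|c_j\|^2\le r_j^2-r_{j+1}^2$ and that every point of $[p_j,p_{j+1}]$ has norm at least $\rho/4$. This segment lies in $\Delta_k$ when its arc belongs to the $k$th quarter circle.

Choose inductively integers $0=n_0<n_1<\cdots$ and numbers $0<\lambda_j\le\|c_j\|$ such that

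$$\Gamma_j:=\lambda_j+\frac{\|c_j\|^2}{\lambda_j}=\sum_{n_j\le n<n_{j+1}}\gamma_n$$

and, for $j\ge1$,

$$\lambda_j\le\lambda_{j-1}\min\Bigl\{\frac12,\ \frac{\|c_j\|}\rho,\ \frac{\sigma_{j-1}}{2\|c_{j-1}\|^2}\Bigr\}. \tag{4.2}$$

This is possible because the smaller root $\lambda_j$ of the preceding equation tends to zero as $n_{j+1}\to\infty$. Put

$$\Lambda_j=\sum_{i\ge j}\lambda_i\le2\lambda_j,\qquad q_j=\Lambda_je_0+p_j,\qquad C=\overline{\operatorname{conv}}\{q_j:j\ge0\}.$$

Since $q_j\rightharpoonup0$, we have $0\in C$. Suppose that convex combinations of the $q_j$ converge to a point $y$ with $\langle e_0,y\rangle=0$. Then the weight of each fixed $q_j$ tends to zero. Each $e_k$ with $k\ge1$ occurs in only finitely many $q_j$, so $y=0$. Thus $0$ is the unique minimizer.

Let $\nu_j=e_0-\lambda_jc_j/\|c_j\|^2$. The number $\langle\nu_j,q_i-q_{j+1}\rangle$ is

* zero for $i=j$ and $i=j+1$;
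* at least $\lambda_{j-1}-\lambda_j\rho/\|c_j\|$ for $i<j$;
* at least $\lambda_j\sigma_j/\|c_j\|^2-2\lambda_{j+1}$ for $i\ge j+2$, by (4.1).

By (4.2) it is always nonnegative. Therefore

$$\langle\nu_j,y-w\rangle\ge0,\qquad y\in C,\quad w\in[q_j,q_{j+1}]. \tag{4.3}$$

Set $w_0=q_0$ and $w_{n+1}=w_n-\gamma_n(q_j-q_{j+1})/\Gamma_j$ for $n_j\le n<n_{j+1}$. Then $w_{n_j}=q_j$, and the intermediate points lie on $[q_j,q_{j+1}]$. A direct calculation gives

$$w_n-\gamma_ne_0-w_{n+1}=-\frac{\gamma_n\|c_j\|^2}{\lambda_j\Gamma_j}\,\nu_j .$$

By (4.3) and (1.2), $w_{n+1}=P_C(w_n-\gamma_ne_0)$. Finally,

$$\sum_n\gamma_nh_n\le\sum_j\Gamma_j\Lambda_j\le4\sum_j\|c_j\|^2\le\eta .$$

This completes the construction. □

*Proof of Theorem 4.1.* Theorem 3.1 gives (a)⇒(b), and (b)⇒(c)⇒(d) is clear. We show that (d) fails if either condition in (a) fails.

*Case 1. $B$ is not of class $(S_+)$.* Take $z$ and $\rho$ from Lemma 4.2, and translate so that $z=0$. The product $\Pi=\prod_n(1+\alpha_n^2L_2^2)^{1/2}$ is finite. Apply Lemma 4.3 with $\eta=\rho/(8\Pi(1+L_2))$. Since $k(n)\to\infty$, there are $\tau_k>0$ with $\sum_n\gamma_n\tau_{k(n)}\le\eta$. Use the corresponding orthonormal sequence from Lemma 4.2 to embed $C$ and $(w_n)$ in $H$.

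Let $A\equiv e_0$ and $x_0=w_0$. Then $S=\{0\}$. Since $P_C=P_CQ$ and $QB$ is monotone and $L_2$-Lipschitz on the range of $Q$,

$$\begin{aligned}\|x_{n+1}-w_{n+1}\|&\le\|x_n-w_n-\alpha_nQ(Bx_n-Bw_n)\|+\alpha_n\|QBw_n\|\\&\le(1+\alpha_n^2L_2^2)^{1/2}\|x_n-w_n\|+\gamma_n(\tau_{k(n)}+L_2h_n).\end{aligned}$$

Thus $\|x_n-w_n\|\le\Pi(1+L_2)\eta=\rho/8$, and so $\|x_n\|\ge\rho/8$ for every $n$.

*Case 2. $B$ has a flat triangle $p_1,p_2,p_3$.* Let $E$ be the two-dimensional subspace parallel to the triangle. Let $G$ be the affine map on its plane with $Gp_i=P_EBp_i$. The quadratic form of the linear part of $G$ vanishes on three pairwise nonparallel vectors, so this linear part is skew.

If $x=\sum_i t_ip_i$ with $t_i>0$ and $\sum_i t_i=1$, then

$$\langle P_EBx-Gx,x-p_i\rangle=D(x,p_i)\ge0,\qquad i=1,2,3.$$

The sum of these numbers with weights $t_i$ is zero. Hence all of them vanish, and $P_EBx=Gx$.

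Identify $E$ with $\mathbb C$, and take a disc $C=\{z+u:|u|\le\rho\}$ in the relative interior of the triangle. On it, $P_EB(z+u)=c+\mathrm i\kappa u$ with $c\in\mathbb C$ and $\kappa\in\mathbb R$. Define $A(z+u)=\mathrm iu$. Then $S=\{z\}$, and (1.3) becomes

$$u_{n+1}=P(\zeta_nu_n-\alpha_nc),\qquad\zeta_n=1-\mathrm i(\gamma_n+\kappa\alpha_n),$$

where $P$ is the projection onto $\{|u|\le\rho\}$ and $|\zeta_n|\ge1$.

Suppose that every trajectory tends to $0$. Along any two trajectories, $P$ is eventually inactive, so their distance is eventually nondecreasing. They must therefore coincide from some index on. Fix one trajectory. The closed sets of initial points whose trajectories agree with it at time $m$, for $m\ge1$, cover $C$. By Baire's theorem, some $T_{m-1}\cdots T_0$ is constant on a nonempty relatively open subset of $C$, and hence on a nondegenerate circular arc.

However, the image of such an arc under $T_n$ always contains another one. Indeed, the similarity $u\mapsto\zeta_nu-\alpha_nc$ maps it to a circular arc. If this arc meets the open disc, $P$ fixes a subarc. Otherwise $P$ maps it radially onto a connected subset of the boundary circle, which is not a single point because no ray contains a circular arc. This contradiction shows that (d) fails. □

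## 5. Application

Let $\varphi,\psi:H\to\mathbb R$ be convex with Lipschitz continuous gradients, and take $A=\nabla\varphi$ and $B=\nabla\psi$. Then $S=\operatorname{argmin}_C\varphi$ and $\Xi=\operatorname{argmin}_S\psi$, and (1.3) reads

$$x_{n+1}=P_C\bigl(x_n-\gamma_n(\nabla\varphi(x_n)+\varepsilon_n\nabla\psi(x_n))\bigr). \tag{5.1}$$

Recall that $\psi$ has the *Kadec–Klee property* if $y_k\rightharpoonup y$ and $\psi(y_k)\to\psi(y)$ imply $y_k\to y$. In this setting flat triangles do no harm.

**Theorem 5.1.** *Fix $\psi$ as above and parameters as in Theorem 4.1. The following are equivalent.*

(a) *$\psi$ has the Kadec–Klee property.*

(b) *For all $C$ and $\varphi$ such that $\Xi$ is nonempty and bounded, every sequence (5.1) satisfies $\operatorname{dist}(x_n,\Xi)\to0$.*

*Proof.* We first check that (a) holds exactly when $\nabla\psi$ is of class $(S_+)$. Let $y_k\rightharpoonup y$ and $y_k'=(y_k+y)/2$. Convexity gives

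$$\psi(y_k)-\psi(y)\le\langle\nabla\psi(y_k),y_k-y\rangle,\qquad\langle\nabla\psi(y_k'),y_k'-y\rangle\le\psi(y_k)-\psi(y_k').$$

Together with weak lower semicontinuity, the first inequality shows that (a) implies $(S_+)$, and the second gives the converse.

If (a) fails, Case 1 in the proof of Theorem 4.1 refutes (b), with $\varphi=\langle e_0,\cdot\rangle$.

Assume (a). Then $\Xi$ is compact, and by Step 4 in the proof of Theorem 3.1 it suffices to consider bounded $C$. Fix $\xi\in\Xi$ and put

$$s_n=\frac{\varphi(x_n)-\varphi(\xi)}{\varepsilon_n}+\psi(x_n)-\psi(\xi).$$

Convexity and the nonexpansiveness of $P_C$ give

$$\|x_{n+1}-\xi\|^2\le\|x_n-\xi\|^2-2\alpha_ns_n+M^2\gamma_n^2 .$$

Summing over the blocks of Lemma 3.3, we find $n_k\in I_k$ with $\limsup_k s_{n_k}\le0$. Since $\psi$ is bounded on $C$, this forces $\varphi(x_{n_k})\to\varphi(\xi)$ and $\limsup_k\psi(x_{n_k})\le\psi(\xi)$.

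Along a subsequence, $x_{n_k}\rightharpoonup y$. Weak lower semicontinuity gives $y\in\Xi$ and $\psi(x_{n_k})\to\psi(y)$. By (a), $x_{n_k}\to y$. Hence $r=0$ in Lemma 3.3, which is (b). □

We close with two examples for general monotone Lipschitz $A$, with parameters as in Theorem 4.1.

*Example 5.2 (linear regularizers).* Let $B$ be bounded, linear and monotone, and put $N=\ker(B+B^*)$. Condition (a) of Theorem 4.1 holds if and only if

$$\dim N\le1\quad\text{and}\quad\langle Bv,v\rangle\ge c\|v\|^2\ \text{ on }N^\perp\text{ for some }c>0 .$$

Indeed, $D(x,y)=0$ exactly when $x-y\in N$, so flat triangles are absent exactly when $\dim N\le1$. In that case the displayed estimate implies $(S_+)$. If the estimate fails, there are unit vectors $v_k\in N^\perp$ with $\langle Bv_k,v_k\rangle\to0$. Their weak cluster points lie in $N\cap N^\perp$, so $v_k\rightharpoonup0$ and $(S_+)$ fails.

Thus one direction may always be left unregularized, but in general two may not. Also, the strictly monotone operator $(t_j)\mapsto(t_j/j)$ on $\ell^2$ does not guarantee norm convergence.

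*Example 5.3 (clipped regularizers).* Let $Bx=x/\max\{1,\|x\|\}$, the projection onto the unit ball. It has bounded range and is not strictly monotone. Since $D(x,y)\ge\|Bx-By\|^2$ and the level sets of $B$ are points or rays, it has no flat triangle. If $y_k\rightharpoonup y$, then

$$\langle By_k,y_k-y\rangle=\frac{\|y_k-y\|^2+o(1)}{\max\{1,\|y_k\|\}},$$

so $B$ is of class $(S_+)$. Whenever $S\ne\emptyset$, we have $\Xi=\{P_S0\}$, and (1.3) converges in norm to the solution of least norm.

By contrast, coordinatewise clipping on $\mathbb R^d$, $d\ge2$, is constant on an open set and so has flat triangles. Theorem 2.1 applies to it, yet by Theorem 4.1 the iteration fails for some variational inequality with a unique solution.
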